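# Sharp thresholds for recovering weak factors under finite moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, how strong the factors of a $p$-dimensional approximate factor model must be for their number to be recoverable from $n$ i.i.d. observations. The number of factors is bounded, and the factors have a bounded moment of order $q>2$. If the residuals are only known to have a covariance matrix $S^*$, the critical eigenvalue is $\|S^*\|_2+\|S^*\|_F/\sqrt n$, for every $S^*$. A greedy log-det algorithm attains it in polynomial time. If the residual coordinates also have bounded $q$-th moments and $\|S^*\|_2=O(\kappa)$, there are three regimes. The critical eigenvalue is $\sqrt{p\kappa/n}$ up to $n=p/\kappa$, stays at $\kappa$ up to $n_0=(p/\kappa)^{q/(q-2)}$, and then equals $\kappa(n_0/n)^{\beta}$, with $\beta=\min(1/2,1-2/q)$. The upper bound in the last regime requires sparsity and incoherence conditions. For $n\le n_0$, procedures that use only the sample covariance matrix have the larger threshold $p\,n^{-(1-2/q)}$, whatever loss or penalty they employ. For sparse $S^*$ and bounded, incoherent loadings, we also show that the threshold for recovering residual signs is $\min\{1,(\ln p/n)^\beta\}$, at any factor strength.

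## 1 Introduction

### 1.1 Motivation

The approximate factor model of Chamberlain and Rothschild (1983) is a statement about second moments. It writes a covariance matrix as $\Sigma^*=L^*+S^*$, where $L^*$ has low rank $r$ and its nonzero eigenvalues dominate $\|S^*\|_2$. The usual estimators of $r$ require much more. They read the rank from the eigenvalues of the sample covariance matrix $\Sigma_n$ (Bai and Ng, 2002, 2023; Onatski, 2010; Ahn and Horenstein, 2013), and so they need higher moment, independence or spectral norm conditions on the residuals.

A second line of work takes $S^*$ to be sparse and penalizes a loss by the nuclear norm and the $\ell_1$-norm (Chandrasekaran et al., 2012; Farnè and Montanari, 2020). Its aim is *algebraic consistency*: exact recovery of the rank and of the residual sign pattern. Bernardi and Farnè (2022) pursue this aim with a log-det loss under very weak distributional assumptions. Factors may be weak, factors and residuals are merely uncorrelated, and only coordinatewise moments of some order $q>2$ are bounded. Their theorems hold for each $p$ as $n\to\infty$. For diverging $p$ they indicate the requirement $n\gg p^{8/q}$, and they take latent eigenvalues of order $p^\alpha$ with $\alpha>1/2$.

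This leaves two questions. Under assumptions of this kind, when is algebraic consistency possible at all? And can the limit be reached by applying a better loss to $\Sigma_n$?

### 1.2 Approach

Coordinatewise moment bounds allow rare shocks that hit all the variables together. A shock that occurs in the sample gives $\Sigma_n$ an eigenvalue that looks like a factor. A shock that does not occur leaves part of $S^*$ unseen, and a true factor can hide in its place. We show that the first obstacle can be removed and the second cannot.

To remove the first, we form the matrix $K$ of inner products between the two halves of the sample, and we probe it only with vectors of signs. No observation can then receive more weight than another. We choose sign vectors $a_j,\tilde a_j$ greedily so as to increase
$$\ln\det\bigl(a_i'K\tilde a_l\bigr)_{i,l\le j},$$
and we stop when the increment is small. This is Gaussian elimination with approximate complete pivoting, and it is unaffected by the ratio of the strongest factor to the weakest.

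For very large samples, factors weaker than $\|S^*\|_2$ become detectable. There we estimate $S^*$ by nuclear norm plus $\ell_1$-norm penalization of a robust pilot, and subtract the estimate from $\Sigma_n$.

### 1.3 Contribution

We obtain matching upper and lower bounds, with no logarithmic gaps, for i.i.d. observations and a bounded number of factors having $q>2$ moments.

First, finite residual variances are enough to recover the rank at strength $\|S^*\|_2+\|S^*\|_F/\sqrt n$, and this order is necessary for every $S^*$ (Theorem 2.1). For $S^*=I_p$ and $n\le p$ it is $\sqrt{p/n}$, the order of the Gaussian detection threshold (Baik et al., 2005; Onatski et al., 2013).

Second, we find the threshold when the residual coordinates have $q$ moments (Theorem 2.2). It has a plateau: over a polynomially long range of sample sizes, the eigengap of Chamberlain and Rothschild is necessary and sufficient, even if $S^*$ is known. Beyond the plateau, our upper bound uses sparsity and incoherence.

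Third, we answer the second question of Section 1.1 in the negative. Up to the end of the plateau, functions of $\Sigma_n$ have their own threshold, which can be larger by a power of $p$ (Theorem 2.3). Finally, Theorem 2.4 gives the threshold for sign recovery when the coherence is bounded.

The closest results on heavy-tailed factor models assume elliptical distributions (He et al., 2022) or pervasive factors (Fan et al., 2018; Barigozzi et al., 2024). Cen et al. (2026) dispense with moments, and state their factor number result for pervasive loadings. Some of these works allow serial dependence, which we do not. Farnè (2026) studies the distance from a covariance matrix to explanations with fewer factors and declared links. We are not aware of earlier minimax thresholds for the number of factors under coordinatewise moment conditions.

Several ingredients are borrowed. The matrix $K$ is the cross data matrix of Yata and Aoshima (2010), who use its singular values. The good behaviour of cut-type norms for sparse or heavy-tailed matrices with independent entries is exploited by Guédon and Vershynin (2016) and Rebrova and Vershynin (2018). Ding et al. (2020) reach the Gaussian threshold for a spike in independent finite-variance noise by another method. Our pivoting argument is the usual one for cross approximation (Cortinovis et al., 2020), and our use of symmetrization follows Lugosi and Mendelson (2019). Rare-event lower bounds are standard in mean estimation (Devroye et al., 2016), and robust pilots for sparse covariance matrices appear in Avella-Medina et al. (2018). Proposition 3.2 is related to results of Hsu et al. (2011), Netrapalli et al. (2014) and Li and Shkolnik (2024).

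### 1.4 Paper structure

Section 2 gives the assumptions and the main results. Section 3 describes the estimators and their deterministic properties. Section 4 treats factor scores, Section 5 discusses computation, and Section 6 concludes. All proofs are in Appendices A–C.

**Notation.** We write $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$ for eigenvalues and singular values in decreasing order, and $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The largest number of nonzeros in a row is $\|\cdot\|_{0,v}$, and the largest absolute row sum is $\|\cdot\|_{1,v}$. For symmetric $A$ we have $\|A\|_2\le\|A\|_{1,v}\le\|A\|_{0,v}\|A\|_\infty$. For an $h\times h$ matrix,
$$\|A\|_\square=\max_{a,\tilde a\in\{-1,1\}^h}a'A\tilde a=\max_{a,\tilde a\in[-1,1]^h}a'A\tilde a .$$
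The letter $\xi$, with or without indices, denotes independent symmetric signs. Total variation distance is written TV.

## 2 Theoretical foundations

### 2.1 Model definition

We observe independent copies $x_1,\dots,x_n$ of
$$x=Bf+\epsilon\in\mathbb R^p,$$
where $B$ is a $p\times r$ matrix of rank $r$ with rows $b_j'$. We put $L^*=BB'$ and $\Sigma_n=n^{-1}\sum_kx_kx_k'$. The *factor strength* is $\underline\lambda=\lambda_r(L^*)$, with $\underline\lambda=\infty$ if $r=0$.

Throughout, we fix $q>2$, $M\ge3\sqrt q$, an integer $r_0\ge1$ and an error probability $\delta\in(0,1)$. The lower bound on $M$ leaves room for Gaussian components in our examples. Constants $C,c>0$ depend only on $(q,M,r_0,\delta)$, and in proofs they may change from line to line.

### 2.2 Factorial structure

**Assumption 1.** We have $0\le r\le r_0$, $\mathrm Ef=0$, $\mathrm Eff'=I_r$, $\mathrm E\epsilon=0$, $\mathrm E\epsilon\epsilon'=S^*$, $\mathrm Ef\epsilon'=0$, and $\mathrm E\|f\|^q\le M^q$.

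Thus $\Sigma^*=\mathrm Exx'=L^*+S^*$. No independence is imposed between $f$ and $\epsilon$, or among the coordinates of $\epsilon$. Some condition on $f$ beyond its variance is unavoidable, since a factor that vanishes outside an event of probability $o(1/n)$ is invisible at any strength.

**Assumption 2.** For all $j$, $\mathrm E|\epsilon^j|^q\le M^q$. Moreover, $\|S^*\|_2\le M\kappa$ for a given $\kappa\in\{1,\dots,p\}$.

These are the moment conditions of Bernardi and Farnè (2022), with a common exponent $q=2(1+\delta_f)=2(1+\delta_\epsilon)$ in their notation.

### 2.3 Geometry

Let $P$ be the orthogonal projector onto the column space of $L^*$. Let $d\ge\max(\kappa,2)$ and $\mu\ge2$ be given, with $240\mu d\le p$.

**Assumption 3.** We have $\|S^*\|_{0,v}\le d$, $\max_j\|b_j\|\le M$, and $\max_j\|Pe_j\|^2\le\mu/p$.

We write $\underline s$ for the smallest absolute value of a nonzero off-diagonal entry of $S^*$, with $\underline s=\infty$ if there is none.

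### 2.4 Main results

We say that the rank is *undecidable at strength $\lambda$* in a class of models if every estimator $\tilde r$ has $\mathrm P(\tilde r\ne r)\ge2/5$ for some model in the class with $\underline\lambda\ge\lambda$. The upper bounds refer to Algorithms 1 and 2 of Section 3. Each takes a threshold $\tau>0$ and returns a rank estimate $\hat r$.

**Theorem 2.1.** *Let $\lambda^\circ=\|S^*\|_2+\|S^*\|_F/\sqrt n$.*

*(i) Suppose that Assumption 1 holds, $n\ge C$, and $C\lambda^\circ\le\tau\le c\underline\lambda$. Then Algorithm 1 satisfies $\mathrm P(\hat r=r)\ge1-\delta$.*

*(ii) For every $n$, $p$ and nonzero $S^*\succeq0$, the rank is undecidable at strength $\lambda^\circ/3$ among the models that satisfy Assumption 1 with this $S^*$.*

To describe the effect of $q$ residual moments, define
$$n_0=(p/\kappa)^{q/(q-2)},\qquad\beta=\min\{1/2,\,1-2/q\},$$
$$\lambda^\star=\begin{cases}\sqrt{p\kappa/n},&n\le p/\kappa,\\[2pt]\kappa,&p/\kappa\le n\le n_0,\\[2pt]\kappa\,(n_0/n)^{\beta},&n\ge n_0.\end{cases}$$

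**Theorem 2.2.** *In (i) and (ii), let $n,p\ge C$ and $C\lambda^\star\le\tau\le c\underline\lambda$.*

*(i) If $n\le n_0$ and Assumptions 1–2 hold, Algorithm 1 satisfies $\mathrm P(\hat r=r)\ge1-\delta$.*

*(ii) If $n\ge n_0$, Assumptions 1–3 hold, and*
$$\mu d\,(\ln p)^\beta\le\kappa n_0^\beta,\tag{1}$$
*then Algorithm 2 satisfies $\mathrm P(\hat r=r)\ge1-\delta$.*

*(iii) For every $n$, the rank is undecidable at strength $\lambda^\star/16$ under Assumptions 1–3. This remains true if $S^*$ is known and $f$ is independent of $\epsilon$.*

**Remark 1.** For $q\le4$, condition (1) reads $\mu d\le p/(\ln p)^\beta$. For large $p$ this includes the whole geometric range of Bernardi and Farnè (2022), in which $\mu d=O(p^{1-\delta_1})$ with $\delta_1>0$. For $q>4$, it is enough that $\mu d\le p^{1/2+1/(q-2)}/\sqrt{\ln p}$. This includes bounded $\mu$ with $d=O(\sqrt p)$.

**Theorem 2.3.** *Let $C\le n\le n_0$ and $\lambda^\dagger=p\,n^{-(1-2/q)}$.*

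*(i) Under Assumptions 1–2, if $C\lambda^\dagger\le\tau\le c\underline\lambda$, then $\Sigma_n$ has exactly $r$ eigenvalues above $\tau$ with probability at least $1-\delta$.*

*(ii) For estimators that depend on the data only through $\Sigma_n$, the rank is undecidable at strength $c\lambda^\dagger$ under Assumptions 1–3. This remains true if $S^*$ is a known multiple of the identity.*

**Remark 2.** Take $q=4$ and $\kappa=1$. At $n=p$, functions of $\Sigma_n$ need strength $\sqrt p$. This applies to the eigenvalue criteria, and to the penalized log-det and Frobenius estimators. Algorithm 1 needs only a large constant. On the other hand, no method improves on constant order until $n$ passes $p^2$, whereas the Gaussian threshold has by then fallen to $p^{-1/2}$.

For the residual signs, put $s^\star=\min\{1,(\ln p/n)^\beta\}$.

**Theorem 2.4.** *(i) Under Assumptions 1–3, with probability at least $1-1/p$, the matrix $\hat S$ of Algorithm 2 satisfies*
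$$\mathrm{supp}(\hat S)\subseteq\mathrm{supp}(S^*),\qquad\|\hat S-S^*\|_\infty\le C\mu s^\star .$$
*On this event all off-diagonal signs are correct if $\underline s>C\mu s^\star$. No lower bound on $\underline\lambda$ is needed.*

*(ii) Every estimator of the off-diagonal sign pattern errs with probability at least $2/5$ for some model that satisfies Assumptions 1–3 and has $\underline s\ge s^\star/2$.*

**Corollary 2.1.** *Let $n,p\to\infty$, with $\mu$ bounded and (1) in force. Consider the models that satisfy Assumptions 1–3, $\underline\lambda\ge\lambda$ and $\underline s\ge s$. If $\lambda/\lambda^\star\to\infty$ and $s/s^\star\to\infty$, then the rank and the off-diagonal signs can be recovered with probability tending to one, uniformly over these models. If $\lambda\le\lambda^\star/16$ or $s\le s^\star/2$, no procedure does so.*

## 3 Algebraic consistency

### 3.1 Rank retrieval above the eigengap

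Let $h=\lfloor n/2\rfloor$. Let $X_1$ and $X_2$ have rows $x_1',\dots,x_h'$ and $x_{h+1}',\dots,x_{2h}'$ respectively, and put $K=h^{-2}X_1X_2'$.

We use the following result of Alon and Naor (2006). There are an absolute constant $\theta>0$ and a deterministic polynomial-time algorithm which, given a matrix $A$, returns sign vectors with $a'A\tilde a\ge\theta\|A\|_\square$.

**Algorithm 1.** Set $K^{(0)}=K$. For $j=1,2,\dots$:

1. Find sign vectors $a_j,\tilde a_j$ with $t_j:=a_j'K^{(j-1)}\tilde a_j\ge\theta\|K^{(j-1)}\|_\square$.
2. If $t_j\le\tau$ or $j=r_0+1$, stop and return $\hat r=j-1$.
3. Otherwise set $K^{(j)}=K^{(j-1)}-t_j^{-1}K^{(j-1)}\tilde a_ja_j'K^{(j-1)}$.

Write $A_j=[a_1\cdots a_j]$ and $\tilde A_j=[\tilde a_1\cdots\tilde a_j]$. The factorization (6) below gives $\ln\det(A_j'K\tilde A_j)=\sum_{i\le j}\ln t_i$, which is the log-det interpretation mentioned in Section 1.2.

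**Proposition 3.1.** *Let $K=K_0+N$ with $\mathrm{rk}(K_0)\le r\le r_0$. Put*
$$\gamma=\inf\{\|K_0-R\|_\square:\mathrm{rk}(R)<r\},$$
*with $\gamma=\infty$ if $r=0$. There is a constant $C_0$, depending only on $r_0$, such that $C_0\|N\|_\square\le\tau\le\gamma/C_0$ implies $\hat r=r$. If $r\ge1$, it also implies $\sigma_r(A_r'K_0\tilde A_r)\ge\gamma/C_0$.*

Lemmas B.1 and B.2 supply a decomposition in which $\|N\|_\square$ is at most of order $\lambda^\circ$ and $\gamma$ is at least of order $\underline\lambda$.

### 3.2 Rank and sign retrieval below the eigengap

Put $\omega=256M^4s^\star$, $\psi=4p\omega$ and $\rho=120\mu\omega$.

**Algorithm 2.**

1. Let $\ell=\lceil24\ln p\rceil$. Form $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ observations, and let $\bar\Sigma$ be the entrywise median of their sample covariance matrices. If $n<\ell$, set $\bar\Sigma=0$.
2. Over symmetric matrices, compute
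$$(\hat L,\hat S)=\mathop{\rm argmin}_{L\succeq0,\;S}\ \tfrac12\|\bar\Sigma-L-S\|_F^2+\psi\,\mathrm{tr}(L)+\rho\|S\|_1.\tag{2}$$
3. Return $\hat S$ and $\hat r=\#\{j:\lambda_j(\Sigma_n-\hat S)>\tau\}$.

The rank is not read from $\hat L$, which may omit weak factors. The next result shows that such an omission does not harm $\hat S$.

**Proposition 3.2.** *Suppose that Assumption 3 holds and $\|\bar\Sigma-\Sigma^*\|_\infty\le\omega$. Then (2) has a unique solution. It satisfies $\mathrm{supp}(\hat S)\subseteq\mathrm{supp}(S^*)$ and $\|\hat S-S^*\|_\infty\le2\rho$.*

## 4 Parametric consistency

Algorithm 1 also recovers the factor scores, up to the usual linear indeterminacy. Let $F_1$ have rows $f_1',\dots,f_h'$, and put $\hat F_1=K\tilde A_{\hat r}$. The second half of the sample is treated in the same way, using $K'A_{\hat r}$.

**Theorem 4.1.** *Suppose that the conditions of Theorem 2.1(i) hold and $r\ge1$. With probability at least $1-\delta$, we have $\hat r=r$ and there is an invertible matrix $H$ such that*
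$$\frac1h\|\hat F_1H-F_1\|_1\le C\left(\sqrt{\frac{\|S^*\|_2}{\underline\lambda}}+\frac{\|S^*\|_F}{\underline\lambda\sqrt n}\right).$$

**Remark 3.** For $S^*=I_p$, the bound has the order that Cai and Zhang (2018) obtain for singular subspaces in Gaussian noise. Here the loss is the mean absolute error, and the residuals have only second moments.

**Remark 4.** On the event of Theorem 2.4(i), $\|\hat S-S^*\|_2\le2\rho d$. Hence $\hat S$ is positive definite whenever $\lambda_p(S^*)>2\rho d$.

## 5 Computation

Algorithm 1 makes at most $r_0+1$ calls to the Alon–Naor routine, each of which solves and rounds one semidefinite program. After $K$ is formed, its cost does not depend on $p$. Algorithm 2 solves one convex program, which we treat as exactly solvable, and computes one spectral decomposition.

The threshold $\tau$ may be taken anywhere between a multiple of the critical level and a fraction of $\underline\lambda$. The penalties in (2) use $q$, $M$ and $\mu$. We have not optimized the constants, and we do not study data-driven tuning.

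## 6 Conclusions

For independent observations and boundedly many factors with $q>2$ moments, the second-order assumptions of the approximate factor model suffice to recover the rank above the level $\|S^*\|_2+\|S^*\|_F/\sqrt n$. In small samples this is the Gaussian order, although the sample covariance matrix does not retain enough information to reach it. Under coordinatewise moment bounds, going below the eigengap requires $n\gg(p/\kappa)^{q/(q-2)}$, and sparsity and incoherence then make it possible at the optimal rate. Serial dependence, a growing number of factors and sharp constants remain open.

## Appendix A. Accuracy of sample covariance matrices

Put $\Sigma_f=n^{-1}\sum_kf_kf_k'$, $\Sigma_\epsilon=n^{-1}\sum_k\epsilon_k\epsilon_k'$ and $\Sigma_{\epsilon f}=n^{-1}\sum_k\epsilon_kf_k'$. Under Assumption 2, Jensen's inequality gives $\mathrm E\|\epsilon\|^q\le M^qp^{q/2}$.

**Lemma A.1.** *For i.i.d. vectors $Y_k$ in a Euclidean space,*
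$$\mathrm E\Big\|\frac1n\sum_kY_k-\mathrm EY_1\Big\|\le2n^{-\beta}\bigl(\mathrm E\|Y_1\|^{q/2}\bigr)^{2/q}.$$

**Proof.** Let $s=\min(2,q/2)$, so that $\beta=1-1/s$. By symmetrization, the left side is at most
$$\frac2n\mathrm E\Big(\sum_k\|Y_k\|^2\Big)^{1/2}\le\frac2n\mathrm E\Big(\sum_k\|Y_k\|^s\Big)^{1/s}\le2n^{-\beta}(\mathrm E\|Y_1\|^s)^{1/s}.$$
The claim follows because $s\le q/2$. ∎

In particular, under Assumptions 1–2,
$$\mathrm E\|\Sigma_f-I_r\|_F\le2M^2n^{-\beta},\qquad\mathrm E\|\Sigma_{\epsilon f}\|_F\le2M^2\sqrt p\,n^{-\beta}.\tag{3}$$

**Lemma A.2.** *Suppose that Assumptions 1–2 hold, where $\kappa>0$ need not be an integer, and that $n\ge n_0$. Then $\mathrm E\|\Sigma_\epsilon-S^*\|_2\le C\kappa(n_0/n)^\beta$.*

**Proof.** If $q\le4$, then $\kappa n_0^\beta=p$, and Lemma A.1 with the Frobenius norm gives the claim.

Let $q>4$, and put $R_l=2^{-l}\kappa n_0$ for $l\ge0$. The definition of $n_0$ gives $p^{q/2}=\kappa R_0^{q/2-1}$. Hence
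$$\mathrm E\|\epsilon\|^4\mathbf 1\{\|\epsilon\|^2>R_l\}\le R_l^{2-q/2}\,\mathrm E\|\epsilon\|^q\le M^q\kappa R_l\,2^{l(q/2-1)}.\tag{4}$$
Write $\epsilon\epsilon'=\sum_{l\ge0}Y^{(l)}$, where
$$Y^{(0)}=\epsilon\epsilon'\mathbf 1\{\|\epsilon\|^2>R_0\},\qquad Y^{(l)}=\epsilon\epsilon'\mathbf 1\{R_l<\|\epsilon\|^2\le2R_l\}\quad(l\ge1).$$
By (4), the centred sample mean of $Y^{(0)}$ has expected Frobenius norm at most $C\sqrt{\kappa R_0/n}$.

For the other terms we use the matrix Bernstein inequality with intrinsic dimension (Minsker, 2017; Tropp, 2015, Corollary 7.3.2). Let $W_k$ be independent, centred and symmetric, with $\|W_k\|_2\le b$. Suppose that $V=\sum_k\mathrm EW_k^2$ satisfies $\|V\|_2\le v$ and $\mathrm{tr}(V)\le Dv$, where $D\ge1$. Then
$$\mathrm E\Big\|\sum_kW_k\Big\|_2\le C\Bigl(\sqrt{v\ln(1+D)}+b\ln(1+D)\Bigr).$$
This form follows from the cited one by taking $V+ve_1e_1'$ as the upper bound on the variance.

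For $l\ge1$ we have $\|Y^{(l)}\|_2\le2R_l$ and $\mathrm E(Y^{(l)})^2\preceq2R_lS^*$, and (4) bounds the trace of $\mathrm E(Y^{(l)})^2$. We may therefore take $b=4R_l$, $v=2nM\kappa R_l$ and $D=M^q2^{lq/2}$. Summing over $l$ gives
$$\mathrm E\|\Sigma_\epsilon-S^*\|_2\le C\sqrt{\frac{\kappa R_0}n}+C\sum_{l\ge1}\Big(\sqrt{\frac{l\kappa R_l}n}+\frac{lR_l}n\Big)\le C\kappa\Big(\sqrt{\frac{n_0}n}+\frac{n_0}n\Big).$$
This proves the lemma, since $n\ge n_0$ and $\beta=1/2$. ∎

**Lemma A.3.** *Under Assumptions 1–3, $\|\bar\Sigma-\Sigma^*\|_\infty\le\omega$ with probability at least $1-1/p$.*

**Proof.** Each coordinate of $x$ has $L_q$ norm at most $M^2+M\le2M^2$. So each product of two coordinates has $L_{q/2}$ norm at most $4M^4$. Note also that $\ell\le26\ln p$.

If $n<\ell$, then $s^\star\ge26^{-1/2}$, and $\|\Sigma^*\|_\infty\le4M^4\le\omega$. Otherwise each block has at least $n/(2\ell)$ observations. By Lemma A.1 and Markov's inequality, a given entry of a given block errs by more than $32M^4(2\ell/n)^\beta\le\omega$ with probability at most $1/4$. By Hoeffding's inequality, the median errs by more than $\omega$ with probability at most $e^{-\ell/8}\le p^{-3}$. A union bound over the entries finishes the proof. ∎

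## Appendix B. Mathematical and probabilistic guarantees

### B.1 The cross data matrix

Rotating $f$ preserves Assumption 1. We may thus take $B=U\Lambda^{1/2}$, with $U'U=I_r$ and $\Lambda$ diagonal. Define
$$w=\Lambda^{-1/2}U'\epsilon,\qquad g=f+w,\qquad z=(I_p-UU')\epsilon.$$
Then $x=U\Lambda^{1/2}g+z$ and $U'z=0$. Stacking rows as in $X_1$ and $X_2$, we obtain $K=K_0+N$ with
$$K_0=h^{-2}G_1\Lambda G_2',\qquad N=h^{-2}Z_1Z_2'.$$
If $r=0$, we have $z=\epsilon$ and $K_0=0$.

**Lemma B.1.** *Under Assumption 1, $\mathrm E\|N\|_\square\le\|S^*\|_2+4\|S^*\|_F/\sqrt h$.*

**Proof.** Let $R=\mathrm Ezz'$. Then $\|R\|_2\le\|S^*\|_2$ and $\|R\|_F\le\|S^*\|_F$. For either half of the sample, put $\bar z=h^{-1}\sum_k\xi_kz_k$, so that $\mathrm E\bar z\bar z'=R/h$.

The contraction inequality states that $\mathrm E\sup_u\sum_k\xi_k|u_k|\le\mathrm E\sup_u\sum_k\xi_ku_k$, where $u$ ranges over any bounded set (Boucheron et al., 2013, Theorem 11.6). Together with symmetrization it gives, for every fixed bounded set $\mathcal V\subset\mathbb R^p$,
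$$\mathrm E\sup_{v\in\mathcal V}\frac1h\sum_k|z_k'v|\le\sup_{v\in\mathcal V}\|R^{1/2}v\|+2\,\mathrm E\sup_{v\in\mathcal V}v'\bar z.\tag{5}$$

Condition on $Z_1$, and apply (5) to the second half with $\mathcal V=\{Z_1'a/h:a\in\{-1,1\}^h\}$. This yields
$$\mathrm E\|N\|_\square\le\mathrm E\max_a\frac{\|R^{1/2}Z_1'a\|}h+\frac2h\sum_{k\le h}\mathrm E|z_k'\bar z|.$$
Here $\bar z$ is built from the second half, so $\mathrm E(z_k'\bar z)^2=\|R\|_F^2/h$. The last term is thus at most $2\|R\|_F/\sqrt h$.

The maximum in the first term equals $\sup_{\|u\|\le1}h^{-1}\sum_{k\le h}|z_k'R^{1/2}u|$. Apply (5) to the first half with $\mathcal V=\{R^{1/2}u:\|u\|\le1\}$. The first term is then at most
$$\|R\|_2+2\,\mathrm E\|R^{1/2}\bar z\|\le\|R\|_2+2\|R\|_F/\sqrt h.\qquad∎$$

**Lemma B.2.** *Suppose that Assumption 1 holds, $r\ge1$ and $\underline\lambda\ge64\|S^*\|_2$. Let $T=(8M^q)^{1/(q-2)}$. With probability at least $1-64r_0T^2/h$, every matrix $R$ of rank less than $r$ satisfies $\|K_0-R\|_\square\ge\underline\lambda/(4T^2)$.*

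**Proof.** Let $\phi=f\,\mathbf 1\{\|f\|\le T\}$. Then $\|\mathrm E\phi f'-I_r\|_2\le M^qT^{2-q}=1/8$. Since $\mathrm E\phi\phi'\preceq I_r$ and $\|\mathrm Eww'\|_2\le1/64$, the Cauchy–Schwarz inequality gives $\|\mathrm E\phi w'\|_2\le1/8$. Hence $\|\mathrm E\phi g'-I_r\|_2\le1/4$.

Let $\Phi_i$ stack the vectors $\phi_k'$ of half $i$, and put $D_i=h^{-1}\Phi_i'G_i$. We have
$$\mathrm E\|D_i-\mathrm ED_i\|_F^2\le T^2\,\mathrm E\|g\|^2/h\le2rT^2/h.$$
By Chebyshev's inequality, with the stated probability both deviations are at most $1/4$, and then $\sigma_r(D_i)\ge1/2$ for $i=1,2$.

On this event, $\Phi_1'K_0\Phi_2=D_1\Lambda D_2'$ has smallest singular value at least $\underline\lambda/4$. The matrix $\Phi_1'R\Phi_2$ is singular. So there are unit vectors $u,v$ with
$$(\Phi_1u)'(K_0-R)(\Phi_2v)\ge\underline\lambda/4.$$
All entries of $\Phi_1u$ and $\Phi_2v$ lie in $[-T,T]$, which proves the claim. ∎

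### B.2 Two ways of hiding a factor

In the constructions below, random ingredients are independent unless stated otherwise. The first lemma is the usual second moment computation for spiked models.

**Lemma B.3.** *Let $\nu_1,\dots,\nu_m\ge0$ satisfy $\sum_i\nu_i^2=1/(4n)$. Draw $b=(\xi_i\sqrt{\nu_i})_{i\le m}$ once. Given $b$, draw $n$ independent copies of $y=bf+\eta$, where $f$ is a symmetric sign and $\eta\sim\mathcal N(0,I_m)$. The law of this sample is within TV distance $1/5$ of $\mathcal N(0,I_m)^{\otimes n}$.*

**Proof.** Let $\tilde b$ be an independent copy of $b$. The $\chi^2$ divergence satisfies
$$1+\chi^2=\mathrm E\cosh^n(b'\tilde b)\le\mathrm E\exp\{n(b'\tilde b)^2/2\}.$$
We have $\mathrm E\exp(t\,b'\tilde b)\le\exp\{t^2/(8n)\}$ for all real $t$. Take $t=\sqrt n\,\zeta$ with $\zeta$ standard normal, and integrate over $\zeta$. This gives $1+\chi^2\le\mathrm Ee^{\zeta^2/8}=(3/4)^{-1/2}$. Hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}<1/5$. ∎

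**Lemma B.4.** *Let $v\in\mathbb R^m$ be a unit vector, $0\le\pi_0<\pi_1\le1$ and $0<J\le1/\pi_1$. For $i=0,1$, let*
$$\eta_i=\zeta_i+\sqrt J\,\iota_i\,\xi\,v,\qquad\zeta_i\sim\mathcal N(0,I_m-J\pi_ivv'),\qquad\iota_i\sim\mathrm{Bern}(\pi_i).$$
*Put $y_0=\eta_0$ and $y_1=\sqrt{J(\pi_1-\pi_0)}\,vf+\eta_1$, with $f\sim\mathcal N(0,1)$. Then both $\eta_0$ and $\eta_1$ have covariance $I_m$. The TV distance between samples of size $n$ from $y_0$ and from $y_1$ is at most that between $\mathrm{Bern}(\pi_0)^{\otimes n}$ and $\mathrm{Bern}(\pi_1)^{\otimes n}$.*

**Proof.** The jump contributes $J\pi_ivv'$ to the covariance of $\eta_i$, which gives the first claim. In both $y_0$ and $y_1$, the total Gaussian part has law $\mathcal N(0,I_m-J\pi_0vv')$. So the conditional law of $y_i$ given $\iota_i$ does not depend on $i$, and the second claim follows by data processing. ∎

## Appendix C. Proofs of propositions, theorems and the corollary

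### Proof of Proposition 3.1

Suppose that $t_1,\dots,t_j>0$, where $j\le r_0+1$, and define $K^{(j)}$ by step 3. Put
$$u_l=K^{(l-1)}\tilde a_l/t_l,\qquad v_l=(K^{(l-1)})'a_l/t_l,$$
so that $K=K^{(j)}+\sum_{l\le j}t_lu_lv_l'$. By induction on $l$, we have $a_i'K^{(l)}=0$ and $K^{(l)}\tilde a_i=0$ for $i\le l$. Therefore
$$A_j'K\tilde A_j=T_1\,\mathrm{diag}(t_1,\dots,t_j)\,T_2',\tag{6}$$
where $T_1=(a_i'u_l)$ and $T_2=(\tilde a_i'v_l)$ are lower triangular with unit diagonal. By the choice of the pivots, their entries are at most $1/\theta$ in absolute value. Their inverses are thus bounded in terms of $r_0$ alone, and for some $c_0=c_0(r_0)>0$,
$$\sigma_j(A_j'K\tilde A_j)\ge c_0\min_{l\le j}t_l.\tag{7}$$
Each entry of $A_j'N\tilde A_j$ is at most $\|N\|_\square$ in absolute value, so
$$\|A_j'N\tilde A_j\|_2\le j\|N\|_\square.\tag{8}$$

For $j\le r$, the matrix $K-K^{(j-1)}$ has rank less than $r$. Hence, if $C_0$ is large,
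$$t_j\ge\theta(\gamma-\|N\|_\square)\ge\theta\gamma/2>\tau.$$
So the algorithm does not stop during the first $r$ steps.

Suppose that $t_{r+1}>\tau$ as well. Since $\mathrm{rk}(K_0)\le r$, inequalities (7) and (8) give $c_0\tau<(r+1)\|N\|_\square$. This is impossible for large $C_0$, so $\hat r=r$.

Finally, (7) and (8) with $j=r$ give $\sigma_r(A_r'K_0\tilde A_r)\ge c_0\theta\gamma/2-r\|N\|_\square\ge\gamma/C_0$. ∎

### Proof of Proposition 3.2

Let $W=\bar\Sigma-\Sigma^*$ and $\chi=\sqrt{\mu/p}$. Let $\mathcal D$ be the set of symmetric matrices $D$ that are supported in $\mathrm{supp}(S^*)$ and satisfy $\|D\|_\infty\le2\rho$. For $D\in\mathcal D$, put $E=W-D$. Since $240\mu d\le p$,
$$\|E\|_2\le\|E\|_{1,v}\le p\omega+2\rho d\le\psi/2.$$
Let $V$ collect orthonormal eigenvectors of $L^*+E$ for the eigenvalues that are at least $\psi$. Let $\Theta$ be the diagonal matrix of these eigenvalues. Define
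$$Q=VV',\qquad L_D=(L^*+E-\psi I_p)Q,\qquad\Delta=L_D-L^*,$$
with $Q=0$ if there are no such eigenvalues. The matrix $L_D$ is the positive part of $\bar\Sigma-S^*-D-\psi I_p$, so it depends continuously on $D$. The eigenvalues of $L^*+E-L_D$ lie in $[-\psi/2,\psi]$. Hence $\|\Delta\|_2\le3\psi/2$.

*Rows of $V$.* The eigenvalue equation and $PL^*=L^*$ give
$$V=P(V-EV\Theta^{-1})+EV\Theta^{-1}.$$
Each row of the first term has norm at most $3\chi/2$. Each row of the second has norm at most half the largest row norm of $V$. Therefore $\max_i\|Qe_i\|\le3\chi$.

*Entries of $\Delta$.* We have $\Delta Q=(E-\psi I_p)Q$ and $\Delta(I_p-Q)=-L^*(I_p-Q)=P\Delta(I_p-Q)$. Adding these two parts,
$$\|e_i'\Delta\|\le\tfrac32\psi\cdot3\chi+\chi\cdot\tfrac32\psi=6\psi\chi.$$
The same identities give $\Delta=P\Delta+\Delta Q-P\Delta Q$. Since $\Delta$ is symmetric,
$$\|\Delta\|_\infty\le(6+18+4.5)\psi\chi^2\le116\mu\omega.$$
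In particular, $\|W-\Delta\|_\infty<\rho$.

*Existence.* Soft-threshold the entries of $\bar\Sigma-L_D=S^*+W-\Delta$ at level $\rho$, and subtract $S^*$. By the last bound, this defines a continuous map from $\mathcal D$ to itself. By Brouwer's theorem it has a fixed point $D$. Put $\hat L=L_D$, $\hat S=S^*+D$ and $R=\bar\Sigma-\hat L-\hat S$. Then
$$R\preceq\psi I_p,\qquad(R-\psi I_p)\hat L=0,\qquad R\in\rho\,\partial\|\hat S\|_1.$$
These are the optimality conditions of the convex problem (2).

*Uniqueness.* The loss is strictly convex in $L+S$, so every solution $(L,S)$ has the same residual $R$. Outside $\mathrm{supp}(S^*)$ we have $|R_{ij}|<\rho$, which forces $S_{ij}=0$. The eigenspace of $R$ for the eigenvalue $\psi$ is the range of $Q$, which forces $L=QLQ$. Thus $Y=L-\hat L=\hat S-S$ satisfies
$$\|Y\|_\infty\le9\chi^2\|Y\|_2\le(9\mu d/p)\|Y\|_\infty,$$
and so $Y=0$. ∎

### Proof of Theorems 2.1(i) and 4.1

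We use Lemmas B.1 and B.2, Markov's inequality, and the bounds $\mathrm E\|g\|^2\le2r$ and $\mathrm E\|w\|^2\le r\|S^*\|_2/\underline\lambda$. With probability at least $1-\delta$, they give
$$\|N\|_\square\le C\lambda^\circ,\qquad\gamma\ge c\underline\lambda,\qquad\frac1h\sum_{k\le h}\|g_k\|\le C,\qquad\frac1h\sum_{k\le h}\|w_k\|\le C\sqrt{\frac{\|S^*\|_2}{\underline\lambda}}.$$
If $r=0$, only the first bound is needed. Proposition 3.1 now gives $\hat r=r$.

Let $r\ge1$ and $\Gamma=h^{-2}\Lambda G_2'\tilde A_r$. Then
$$\hat F_1=G_1\Gamma+N\tilde A_r,\qquad A_r'K_0\tilde A_r=A_r'G_1\Gamma.$$
We have $\|A_r'G_1\|_2\le Ch$, and Proposition 3.1 gives $\sigma_r(A_r'G_1\Gamma)\ge c\underline\lambda$. So $H=\Gamma^{-1}$ exists and $\|H\|_2\le Ch/\underline\lambda$.

Each column of $N\tilde A_r$ has $\ell_1$-norm at most $\|N\|_\square$. Hence $h^{-1}\|\hat F_1H-G_1\|_1\le C\lambda^\circ/\underline\lambda$. The rows of $G_1-F_1$ are the vectors $w_k'$, and $\|S^*\|_2/\underline\lambda\le1$. The stated bound follows. Undoing the rotation of $f$ changes only $H$ and the constant. ∎

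### Proof of Theorems 2.2(i)–(ii), 2.3(i) and 2.4(i)

Theorem 2.4(i) follows from Lemma A.3 and Proposition 3.2.

Under Assumption 2, $\|S^*\|_F^2\le\|S^*\|_2\,\mathrm{tr}(S^*)\le M^3p\kappa$. So $\lambda^\circ\le C\lambda^\star$ for $n\le n_0$, and Theorem 2.2(i) follows from Theorem 2.1(i).

For Theorem 2.2(ii), note that $n_0^{2\beta}\ge p/\kappa$. Hence $pn^{-2\beta}\le\lambda^\star$ for $n\ge n_0$. Condition (1) gives $2\rho d\le C\lambda^\star$. By (3), Lemmas A.2–A.3 and Proposition 3.2, with probability at least $1-\delta$,
$$\Sigma_f\succeq\tfrac12I_r,\qquad\|\Sigma_{\epsilon f}\|_2^2+\|\Sigma_\epsilon-S^*\|_2+\|\hat S-S^*\|_2\le C\lambda^\star.$$
Put $\tilde B=B+\Sigma_{\epsilon f}\Sigma_f^{-1}$. Then
$$\Sigma_n-\hat S=\tilde B\Sigma_f\tilde B'+\bigl(\Sigma_\epsilon-\hat S-\Sigma_{\epsilon f}\Sigma_f^{-1}\Sigma_{\epsilon f}'\bigr),$$
where terms involving $f$ are absent if $r=0$. The bracket has spectral norm at most $C\lambda^\star$. The first term is positive semidefinite of rank at most $r$, and its $r$-th eigenvalue is at least
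$$\tfrac12\bigl(\sqrt{\underline\lambda}-2\|\Sigma_{\epsilon f}\|_2\bigr)^2\ge\underline\lambda/8.$$
Weyl's inequality gives $\hat r=r$.

For Theorem 2.3(i), $n\le n_0$ implies $\lambda^\dagger\ge\kappa$. Apply Lemma A.2 with $\lambda^\dagger$ in place of $\kappa$, which turns $n_0$ into $n$. This gives $\mathrm E\|\Sigma_\epsilon\|_2\le C\lambda^\dagger$. So, with probability at least $1-\delta$, we have $\|\Sigma_\epsilon\|_2\le C\lambda^\dagger$ and $\Sigma_f\succeq I_r/2$. Weyl's inequality for the singular values of the data matrix then yields
$$\lambda_{r+1}(\Sigma_n)\le\|\Sigma_\epsilon\|_2,\qquad\lambda_r(\Sigma_n)^{1/2}\ge(\underline\lambda/2)^{1/2}-\|\Sigma_\epsilon\|_2^{1/2},$$
which proves the claim. ∎

### Proof of Theorem 2.1(ii)

All our lower bounds use the following fact. Suppose that a null model and a mixture of alternatives give laws within TV distance $1/5$. Then any test errs with probability at least $2/5$ under the null or under some alternative.

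Write $S^*=O\,\mathrm{diag}(s_1,\dots,s_p)O'$, with $O$ orthogonal and $s_1=\|S^*\|_2$. Take $x=O\,\mathrm{diag}(\sqrt{s_1},\dots,\sqrt{s_p})\,y$, with $y$ from Section B.2 and $m=p$. The residual covariance is then $S^*$ under both hypotheses.

Lemma B.3 with $\nu_i=s_i/(2\sqrt n\|S^*\|_F)$ hides a factor of strength $\sum_is_i\nu_i=\|S^*\|_F/(2\sqrt n)$. Lemma B.4 with $v=e_1$, $\pi_0=0$, $\pi_1=1/(5n)$ and $J=1/\pi_1$ hides a factor of strength $\|S^*\|_2$. The larger of these two strengths is at least $\lambda^\circ/3$. ∎

### Proof of Theorem 2.2(iii)

Let $m=\lfloor p/\kappa\rfloor\ge p/(2\kappa)$. Let $\Pi$ be a $p\times m$ matrix whose columns are the indicator vectors of disjoint sets of size $\kappa$. Take $x=\zeta+\Pi y$, with $\zeta\sim\mathcal N(0,I_p)$ and $y$ from Section B.2. In every case $S^*=I_p+\Pi\Pi'$, so that $\|S^*\|_2\le2\kappa$ and $\|S^*\|_{0,v}\le\kappa\le d$.

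In each alternative below, the loading vector of $y$ has entries $\pm\sqrt{\vartheta/m}$ for some $\vartheta\le m$. The loadings of $x$ are then bounded by one, $\max_j\|Pe_j\|^2=1/(\kappa m)\le2/p$, and $\underline\lambda=\kappa\vartheta$.

*Case $n\le p/\kappa$.* Use Lemma B.3 with all $\nu_i$ equal. The residuals are Gaussian with variances at most 2. We have $\vartheta=\frac12\sqrt{m/n}$, so $\underline\lambda\ge\lambda^\star/\sqrt8$.

In the remaining cases we use Lemma B.4 with $v=m^{-1/2}(1,\dots,1)'$ and
$$J=\min\{1/\pi_1,\ m\pi_1^{-2/q}\}.$$
Each residual coordinate is a Gaussian variable of variance at most 2, plus a jump whose $q$-th absolute moment is at most $\pi_1(J/m)^{q/2}\le1$. Its $L_q$ norm is at most $\sqrt{2q}+1\le M$. Moreover,
$$\vartheta=(1-\pi_0/\pi_1)\min\{1,\,m\pi_1^{1-2/q}\},\qquad m\ge\tfrac12n_0^{1-2/q}.$$

*Case $p/\kappa\le n\le n_0$, or $n\ge n_0$ and $q\le4$.* Take $\pi_0=0$ and $\pi_1=1/(5n)$. The TV distance is at most $1/5$, and
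$$\underline\lambda\ge\frac\kappa{10}\min\{1,(n_0/n)^{1-2/q}\}=\lambda^\star/10.$$

*Case $n\ge n_0$ and $q>4$.* Take $\pi_1=1/(2n_0)$ and $\pi_0=(1-t)\pi_1$, with $t=\frac14\sqrt{n_0/n}$. The Kullback–Leibler divergence of $\mathrm{Bern}(\pi_0)^{\otimes n}$ from $\mathrm{Bern}(\pi_1)^{\otimes n}$ is at most $nt^2\pi_1/(1-\pi_1)\le1/16$. By Pinsker's inequality the TV distance is less than $1/5$. Finally, $\underline\lambda\ge\kappa t/4=\lambda^\star/16$. ∎

### Proof of Theorem 2.3(ii)

We arrange that a factor has the same effect on $\Sigma_n$ as one additional shock.

Let $\pi=k_0/n$, where $k_0\ge1$ is an absolute constant chosen below and $n\ge2k_0$. Let $\mathcal Q$ be the law of
$$w=\pi^{-1/q}\sqrt u\,(\xi_1,\dots,\xi_p)',$$
where $u$ is uniform on $[1/2,1]$. Under both hypotheses, take
$$\epsilon=\zeta+\iota w,\qquad\zeta\sim\mathcal N(0,I_p),\qquad\iota\sim\mathrm{Bern}(\pi),$$
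with all ingredients drawn afresh for each observation. Then $S^*=(1+\frac34\pi^{1-2/q})I_p$, and each residual coordinate has $L_q$ norm at most $\sqrt q+1$.

Under the null, $x=\epsilon$. Under the alternative, draw $w_0\sim\mathcal Q$ once, and set
$$B=w_0/\sqrt n,\qquad f=\xi\,(1-\iota)/\sqrt{1-\pi}.$$
Here $\iota$ is the same variable as in $\epsilon$. The factor has unit variance, is bounded by $\sqrt2$, and is uncorrelated with $\epsilon$ because of the sign $\xi$. The loadings have equal absolute values, which are at most one. Thus Assumptions 1–3 hold, and
$$\underline\lambda\ge\frac{p\,\pi^{-2/q}}{2n}\ge\frac{\lambda^\dagger}{2k_0}.$$

The $n\times p$ data matrix is $X=Z+\Theta$, where $Z$ has independent standard normal entries and is independent of $\Theta$. Two values of $\Theta$ with the same $\Theta'\Theta$ differ by an orthogonal matrix on the left. The law of $Z$ is invariant under such matrices. So the conditional law of $X'X$ depends on $\Theta$ only through $\Theta'\Theta$, and it suffices to compare the two laws of $\Theta'\Theta$.

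Let $N_*\sim\mathrm{Bin}(n,\pi)$ be the number of shocks, and let $w_1,w_2,\dots$ be independent draws from $\mathcal Q$. Under the null and the alternative, $\Theta'\Theta$ is distributed respectively as
$$\sum_{i=1}^{N_*}w_iw_i'\qquad\text{and}\qquad\sum_{i=1}^{N_*}w_iw_i'+\varrho\,w_0w_0',\qquad\text{where }\varrho=\frac{n-N_*}{n(1-\pi)}.$$
For fixed $\varrho\ge0$, the TV distance between the laws of $\varrho u$ and $u$ is at most $2|\varrho-1|$. Replacing $\varrho$ by one therefore changes the second law by at most $2\mathrm E|\varrho-1|\le2\sqrt{2k_0}/n$.

After this replacement, the two laws differ only in having $N_*$ or $N_*+1$ terms. Since the binomial law is unimodal, the TV distance between $N_*$ and $N_*+1$ equals $\max_k\mathrm P(N_*=k)$. This is at most an absolute constant divided by $\sqrt{k_0}$. Choosing first $k_0$ and then the lower bound on $n$ large enough makes the total distance at most $1/5$. ∎

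### Proof of Theorem 2.4(ii)

Let $u=\min\{1,\ln p/(2n)\}$. Put $(\pi,t)=(u,1)$ if $q\le4$, and $(\pi,t)=(1,\sqrt u)$ if $q>4$. In both cases $\pi t^2=u$ and $\pi^{1-2/q}t=u^\beta\ge s^\star/2$.

Take $r=0$, and split the coordinates into $\lfloor p/2\rfloor$ independent pairs. Any remaining coordinate is standard normal. Under the null, each pair is distributed as
$$\zeta+\pi^{-1/q}\iota\,(\xi_1,\xi_2)',\qquad\zeta\sim\mathcal N(0,I_2),\qquad\iota\sim\mathrm{Bern}(\pi).$$
Under alternative $l$, the law of $(\iota,\xi_1,\xi_2)$ in pair $l$ is given the density $1+t\iota\xi_1\xi_2$ with respect to the null. This creates one nonzero covariance, equal to $u^\beta$. All these models satisfy Assumptions 1–3, with $\|S^*\|_2\le3$.

Under the null, the likelihood ratios of the latent variables for different pairs are independent and have mean one. By data processing, the uniform mixture over $l$ therefore satisfies
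$$\chi^2\le\frac{(1+\pi t^2)^n-1}{\lfloor p/2\rfloor}\le\frac{\sqrt p}{\lfloor p/2\rfloor}.$$
This is less than $4/25$, because $p\ge240\mu d$. So the TV distance is at most $1/5$. ∎

### Proof of Corollary 2.1

Take $\tau=\sqrt{\lambda\lambda^\star}$. Estimate the rank by Algorithm 1 if $n\le n_0$, and by Algorithm 2 otherwise. Estimate the signs by those of $\hat S$. For each fixed $\delta$, the conditions of Theorems 2.2(i)–(ii) and 2.4(i) eventually hold, and the error probability is then at most $\delta+1/p$. This proves the first claim. The second follows from Theorems 2.2(iii) and 2.4(ii). ∎
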